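# Outlier-Robust Estimation: Tight Inapproximability and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Maximum Consensus (G-MC) and Generalized Truncated Least Squares (G-TLS) fit a model to $m$ measurements while discarding outliers. Antonante, Tzoumas, Yang, and Carlone proved that quasi-polynomial algorithms cannot approximate the number of outliers within $2^{\Omega(\log^{1-\delta}m)}$. Recent work on linear codes raises the factor to $m^{1-\delta}$. This paper determines the optimal factor.

We prove that quasi-polynomial algorithms cannot reach $m/(\log m)^{\omega(1)}$ unless NP has randomized subexponential algorithms. Polynomial algorithms cannot reach $o(m/\log m)$ unless Clique has a randomized fixed-parameter algorithm. A simple enumeration matches both bounds. They hold for scalar linear measurements of a non-negative unknown, and for vector linear measurements of an unconstrained unknown. For scalar measurements of an unconstrained unknown, we rule out $m/2^{\omega((\log\log m)^2)}$.

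## I. Introduction

Many perception tasks estimate an unknown $x$ in a domain $\mathcal X$ from measurements indexed by $\mathcal M=\{1,\dots,m\}$. If $r_i(x)\ge0$ is the residual of measurement $i$, the usual estimator is

$$\min_{x\in\mathcal X}\ \sum_{i\in\mathcal M}r_i^2(x).\tag{1}$$

One wrong measurement can ruin the solution of (1). Robust estimators therefore also choose a set $\mathcal O\subseteq\mathcal M$ to discard. This choice is hard even when (1) is easy, so one asks how many extra measurements an efficient algorithm must give up.

Antonante *et al.* [1] showed that the loss is at least a factor $2^{\Omega(\log^{1-\delta}m)}$. A theorem of Hair and Sahai [2] implies the factor $m^{1-\delta}$, for every fixed $\delta>0$. On the other hand, discarding measurements in large groups achieves $m/\log m$ in polynomial time, and $m/(\log m)^c$ in quasi-polynomial time.

**Contributions.** We show that, for G-MC and G-TLS in general, grouping is the best possible strategy.

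**1. Tight Inapproximability.** Section III gives lower bounds for polynomial and quasi-polynomial algorithms, and Section IV matches them. The hard instances have linear measurements and length $m^{O(1)}$. Their outlier-free problem (1) is ordinary or non-negative least squares.

**2. Unconstrained Scalar Measurements.** For the measurement model used in the proof of [1], we rule out the factor $m/2^{\omega((\log\log m)^2)}$. Under the complexity assumption of [1], we rule out $m/2^{(\log m)^\delta}$ for every $\delta\in(0,1)$.

**Novelty with respect to Previous Work.** Hardness within $m^{1-\delta}$ leaves room for the factor $m/2^{\sqrt{\log m}}$, for example. Each of the three measurement models above excludes it. Our main tool is a gluing lemma that repeatedly shrinks the state space of a linear system, losing only a factor of two in sparsity each time. Section V credits the ideas on which it builds.

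## II. Outlier-Robust Estimation: Formulations and Measurement Models

We recall the two formulations of [1]. Fix $\ell\in\{2,\infty\}$, and let $r_{\mathcal I}(x)$ be the vector of residuals indexed by $\mathcal I$. Logarithms are in base 2.

**Problem 1 (G-MC).** Given $\tau\ge0$, minimize $|\mathcal O|$ over $x\in\mathcal X$ and $\mathcal O\subseteq\mathcal M$, subject to $\|r_{\mathcal M\setminus\mathcal O}(x)\|_\ell\le\tau$.

**Problem 2 (G-TLS).** Given $\epsilon>0$, minimize

$$\nu_\ell(\mathcal O)\,\|r_{\mathcal M\setminus\mathcal O}(x)\|_\ell^2+\epsilon^2|\mathcal O|$$

over $x\in\mathcal X$ and $\mathcal O\subseteq\mathcal M$, where $\nu_2=1$ and $\nu_\infty(\mathcal O)=|\mathcal M\setminus\mathcal O|$.

We use three classes of instances, all with rational data:

- **Scalar:** $\mathcal X=\mathbb R^n$ and $r_i(x)=|y_i-a_i^{\mathsf T}x|$.
- **Non-negative:** $\mathcal X=\mathbb R^n_{\ge0}$ and $r_i(x)=|y_i-a_i^{\mathsf T}x|$.
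- **Vector:** $\mathcal X=\mathbb R^n$ and $r_i(x)=\|y_i-A_ix\|_2$.

## III. Tight Inapproximability of G-MC and G-TLS

We use the notion of approximation from [1].

**Definition 1 ($(\lambda,p)$-Approximation).** An algorithm is a $(\lambda,p)$-approximation if its output $(x,\mathcal O)$ satisfies

$$|\mathcal O|\le\lambda|\mathcal O^\star|,\qquad \|r_{\mathcal M\setminus\mathcal O}(x)\|_\ell^2\le\|r_{\mathcal M\setminus\mathcal O^\star}(x^\star)\|_\ell^2+p$$

for some optimal solution $(x^\star,\mathcal O^\star)$. A randomized algorithm must succeed with probability at least $2/3$.

Write

$$\mathsf{BPQP}=\bigcup_{c>0}\mathsf{BPTIME}\big(2^{(\log N)^c}\big),\qquad \mathsf{BPSUBEXP}=\bigcap_{\zeta>0}\mathsf{BPTIME}\big(2^{N^\zeta}\big).$$

**Theorem 2 (Tight Inapproximability of G-MC and G-TLS).** *Let $p$ be any positive polynomial, let $\delta\in(0,1)$, and let $g$ be any computable, non-decreasing, unbounded function. Suppose G-MC or G-TLS has a randomized $(\lambda(m),p(m))$-approximation as described in one row below. Then the consequence in that row holds.*

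| | Instances | Running time | $\lambda(m)$, for large $m$, is at most | Consequence |
|---|---|---|---|---|
| (i) | non-negative, or vector | quasi-polynomial | $m/(\log m)^{g(m)}$ | $\mathsf{NP}\subseteq\mathsf{BPSUBEXP}$ |
| (ii) | non-negative, or vector | polynomial | $m/(g(m)\log m)$ | $k$-Clique has a randomized fixed-parameter algorithm |
| (iii) | scalar | quasi-polynomial | $m/2^{g(m)(\log\log m)^2}$ | $\mathsf{NP}\subseteq\mathsf{BPSUBEXP}$ |
| (iv) | scalar | quasi-polynomial | $m/2^{(\log m)^\delta}$ | $\mathsf{NP}\subseteq\mathsf{BPQP}$ |

*This remains true if the input has length $m^{O(1)}$, the algorithm is told $|\mathcal O^\star|$, and some optimal solution is promised to have zero residual on its inliers.*

Row (iv) strengthens the theorem of [1] with the same measurement model, assumption, and side information. Row (iii) gives a larger factor under a stronger assumption. Rows (i) and (ii) are tight, since Section IV attains their factors whenever $g$ is replaced by a constant. The consequence in row (ii) is the randomized form of $\mathsf{FPT}=\mathsf{W[1]}$.

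The proof, in Appendix 3, starts from an exponentially large linear system with one unknown per truth assignment. We replace each array of unknowns by several hashed arrays on a smaller set, and repeat until the system can be written down. The gluing lemma shows that sparse, consistent hashed arrays come from a single sparse array. An unsatisfiable formula therefore yields a small system with no sparse solution.

## IV. A Matching Algorithm: Group Rejection

Fix an integer $\lambda\ge1$, and split $\mathcal M$ into $\lceil m/\lambda\rceil$ groups of size at most $\lambda$. For every union $\mathcal O$ of at most $|\mathcal O^\star|$ groups, minimize $\|r_{\mathcal M\setminus\mathcal O}(x)\|_\ell^2$ over $\mathcal X$ to additive accuracy $p$. Return the pair with the smallest value. This partitioning idea is standard.

**Proposition 3 (Guarantee of Group Rejection).** *Given $|\mathcal O^\star|$, group rejection is a $(\lambda,p)$-approximation for G-MC and G-TLS. It solves at most $2^{\lceil m/\lambda\rceil}$ outlier-free problems.*

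For our three classes, each outlier-free problem is convex and takes polynomial time. Hence, for every constant $c\ge1$, the factor $m/(c\log m)$ is attainable in polynomial time, and $m/(\log m)^c$ in quasi-polynomial time.

**Remark 4 (Unknown Number of Outliers).** Without $|\mathcal O^\star|$, one can examine all unions. With an exact solver, the smallest feasible union approximates the G-MC objective within $\lambda$. The cheapest union does the same for G-TLS.

## V. Extended Literature Review

### A. Hardness of Robust Estimation and Decoding

**Robust Estimation.** Chin *et al.* [3] study the complexity of consensus maximization. The bounds of [1], [4] come from the hardness of variable selection [5]. Arora *et al.* [6] and Amaldi and Kann [7] give similar factors for minimizing the number of violated linear equations. Berman and Karpinski [8] give approximation algorithms for such problems.

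**Codes and Lattices.** Dinur *et al.* [9] obtained almost-polynomial NP-hardness for the closest vector problem. In 2026, OpenAI obtained a polynomial factor for decoding binary codes, and Song improved it to $m^{1-\delta}$. Gao [10] describes these results and extends Song's to every fixed finite field.

The closest work is by Hair and Sahai [2]. They prove $m^{1-\delta}$ NP-hardness for the sparsest nonzero vector in a subspace, over every field. Setting each coordinate to 1 in turn transfers their bound to scalar instances.

### B. Origins of the Techniques

Signed tables with consistent projections are the super-assignments of [9]. Hair and Sahai [2] follow the entries of such tables through unique matches, using lossless hashing and the largest support size. Our gluing lemma uses the same mechanism, but recovers a whole table exactly, which lets us iterate it.

The commuting left and right multiplications are as in left-right Cayley complexes [11]. Our explicit condenser follows the zig-zag pattern of an expander step and a small condenser [12]. Our random condenser uses the recursion between expansion and independence from [13], [14]. The final hashing into buckets is disperser-based gap amplification, as in [15].

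## VI. Conclusion

Under the stated assumptions, the best approximation factor for G-MC and G-TLS is of order $m/\log m$ in polynomial time, and $m/\mathrm{polylog}\,m$ in quasi-polynomial time. Convexity of the outlier-free problem does not improve these factors. Whether the same thresholds hold for unconstrained scalar measurements remains open.

## Appendix 1: Limitations

**Scalar Instances.** Row (iii) does not match Proposition 3. The tight rows use either sign constraints or vector measurements, and their dimensions may be polynomially larger than $m$.

**Assumptions.** Our assumptions are stronger than $\mathsf P\ne\mathsf{NP}$. As observed in [2], a polynomial-time reduction with gap $m^{1-o(1)}$ would itself put NP in subexponential time.

**Size of the Data.** The hard instances contain numbers with polynomially many bits. We make no claim about well-conditioned data.

## Appendix 2: Proof of Proposition 3

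The groups that meet $\mathcal O^\star$ form one of the unions examined. This union contains $\mathcal O^\star$, so its inlier residual at $x^\star$ is at most the optimal one. Every union examined has at most $\lambda|\mathcal O^\star|$ elements. ∎

## Appendix 3: Proof of Theorem 2

Parts A–C develop the shrinking procedure, and Part D constructs the hash functions it needs. Part E produces linear systems with a sparsity gap. Parts F and G turn them into estimation problems.

### A. Preliminary Definitions and Results

We use three absolute constants, chosen in this order: $\eta\in(0,1/4)$ in Lemma 10, an integer $q\ge7$ in Lemma 13, and a sufficiently large integer $C$.

Fix a finite group $\Gamma$. A *state* of shape $(t,h)$ is an element of $\Gamma\times(\mathbb F_2^h)^t$. It consists of a group element and $t$ *registers* of $h$ bits.

A *table* $\varphi$ is a real function on states, and $|\varphi|$ is the size of its support. A map $F$ on states acts on tables by

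$$(F\varphi)(z)=\sum_{y:\,F(y)=z}\varphi(y).$$

This action is linear, preserves the sum of the entries, and satisfies $|F\varphi|\le|\varphi|$.

**Definition 5 (Simple Gates).** A *gate* of size $h$ acts on the group element $u$ and on a list $v$ of at most $q$ registers of $h$ bits. It is either *left*, $(u,v)\mapsto(\gamma(v)u,f(v))$, or *right*, $(u,v)\mapsto(u\gamma(v),f(v))$. It is *pure* if $\gamma\equiv1$.

Fix a base size $h_0$, and consider only the sizes $h_02^j$. Every gate of size $h_0$ is *simple*. A gate of size $2h$ is simple if it is a composition of at most $C$ simple gates of size $h$. These act on the halves of its registers and on $C$ scratch registers that start and end at zero. A simple gate is always given with its recursive decomposition.

Pure $\mathbb F_2$-linear gates are simple, by induction on the size. Indeed, the output halves can be accumulated in scratch registers by at most $4q^2$ gates $y\leftarrow y+Mx$, and then moved into place. In particular, copying, adding, swapping, and erasing registers are simple. A pure gate involving at most three bits is also simple.

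**Definition 6 (Network).** A *network* has unknown tables of a common shape and constraints $\varphi'=F\varphi$, where $F$ is a simple gate. It also requires one designated table to have sum 1. Its *size* is the number of tables and constraints.

The network is *pointed* if it has a solution in which every table has a single nonzero entry, equal to 1. It is *$K$-dense* if every solution has a table with support larger than $K$.

**Definition 7 (Condenser).** A *$K$-condenser* of size $h$ with $D$ seeds consists of maps

$$\gamma_\sigma:(\mathbb F_2^h)^q\to\Gamma,\qquad f_\sigma:(\mathbb F_2^h)^q\to(\mathbb F_2^h)^{q-2},\qquad\sigma\in[D],$$

with two properties.

1. For all $\sigma$ and all $J\subseteq[q]$, the following gates are simple:
$$L_\sigma(u,v)=\big(\gamma_\sigma(v)u,\ f_\sigma(v),\ 0,\ 0\big),$$
$$R_{\sigma,J}(u,v)=\Big(u\gamma_\sigma(v)^{-1},\ f_\sigma(v),\ \sum_{j\in J}v_j,\ 0\Big).$$
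2. For every set $S$ of at most $K$ pairs $(u,v)$, the number of points of $S$ that share their image under $L_\sigma$ with another point of $S$ is at most $\eta|S|$, on average over $\sigma$.

We call $\sum_{j\in J}v_j$ the *probe*, and write $R_\sigma=R_{\sigma,\emptyset}$.

Inverting the group element turns $R_\sigma$ into $L_\sigma$. Thus property 2 also holds for $R_\sigma$, and for its refinement $R_{\sigma,J}$. It persists when other registers are carried along unchanged, since we can split $S$ by their values. Consequently, for $|\varphi|\le K$ and each $J$,

$$\mathbb E_\sigma|L_\sigma\varphi|\ge(1-\eta)|\varphi|,\qquad \mathbb E_\sigma|R_{\sigma,J}\varphi|\ge(1-\eta)|\varphi|.\tag{2}$$

We need two published results.

**Lemma 8 (Linear Lossless Condensers [16]; linear form in [17]).** *Fix $\alpha,\eta'>0$. For $\kappa\le n$, one can construct in time $n^{O(1)}$ a list of $\mathbb F_2$-linear maps from $n$ bits to $(1+\alpha)\kappa+O(\log n)$ bits with the following property. Every set $S$ of at most $2^\kappa$ inputs has average image size at least $(1-\eta')|S|$.*

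**Lemma 9 (Selberg; see [18]).** *The Cayley graphs of $\mathrm{SL}_2(\mathbb F_P)$, for $P$ prime, with generators $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$, have spectral gap bounded below independently of $P$.*

Add four copies of the identity to these generators and take a fixed power. This gives a symmetric multiset of $2^{d_0}$ generators, with $d_0$ absolute, whose random walk has all nontrivial eigenvalues in $[0,1/2]$.

### B. Proof that Sparse Hashed Tables Can Be Glued

Take a $K$-condenser. Let $L_\sigma$ act on a block $a$ of $q$ registers, and let $R_{\xi,J}$ act on a disjoint block $b$. Let $\pi$ erase the probe register.

Left and right multiplications commute, so $L_\sigma$ commutes with $R_{\xi,J}$. It also commutes with $\pi$, and $\pi R_{\xi,J}=R_\xi$.

**Lemma 10 (Gluing).** *For a sufficiently small absolute constant $\eta$, the following holds. Suppose tables $\alpha_{\xi,J}$ and $\beta_\sigma$ have supports of size at most $\rho\le K/2$, and satisfy*

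$$\pi\alpha_{\xi,J}=\alpha_{\xi,\emptyset},\qquad L_\sigma\alpha_{\xi,J}=R_{\xi,J}\beta_\sigma\qquad\text{for all }\sigma,\xi,J.\tag{3}$$

*Then some table $\psi$ with $|\psi|\le2\rho$ satisfies $\alpha_{\xi,J}=R_{\xi,J}\psi$ and $\beta_\sigma=L_\sigma\psi$ for all $\sigma,\xi,J$.*

*Proof.* We may assume that $\rho>0$ is the largest support size. We will find $\psi_1$ with $|\psi_1|\le\rho$ such that every difference

$$\alpha_{\xi,J}-R_{\xi,J}\psi_1,\qquad\beta_\sigma-L_\sigma\psi_1\tag{4}$$

has support $O(\eta\rho)$. All implied constants are independent of $\eta$, $q$, and $D$.

This suffices. For small $\eta$, the differences have support at most $\rho/2$, and they again satisfy (3). We repeat until they vanish and add the tables found, whose supports total at most $2\rho$.

We use the following count several times:

> $(*)$ If $|\varphi|\le\rho$ and $|F\varphi|\ge\rho-e$, then all but at most $e$ points of $\operatorname{supp}F\varphi$ have exactly one preimage in $\operatorname{supp}\varphi$.

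A unique preimage carries the same value as its image.

*a) Construction of $\psi_1$.* Put $\mu_{\sigma\xi}=L_\sigma\alpha_{\xi,\emptyset}=R_\xi\beta_\sigma$. Choose $(\sigma_0,\xi_0)$ to maximize $|\mu_{\sigma\xi}|$, and abbreviate

$$\mu=\mu_{\sigma_0\xi_0},\quad L=L_{\sigma_0},\quad R_J=R_{\xi_0,J},\quad R=R_{\xi_0},\quad\alpha_J=\alpha_{\xi_0,J}.$$

By (2) and (3), $(1-\eta)|\beta_\sigma|\le|\mu|$ and $(1-\eta)|\alpha_{\xi,J}|\le\max_\sigma|\beta_\sigma|$. Hence $|\mu|\ge(1-2\eta)\rho$.

Let $Z$ be the set of $z\in\operatorname{supp}\mu$ with a unique $L$-preimage in $\operatorname{supp}\alpha_\emptyset$ and a unique $R$-preimage in $\operatorname{supp}\beta_{\sigma_0}$. By $(*)$, $|Z|\ge(1-6\eta)\rho$.

For $z\in Z$, let $a_z$ be the $a$-block of the first preimage and $b_z$ the $b$-block of the second. Let $u_z$ be the group element of $z$. Define the state $x_z$ to have blocks $a_z$ and $b_z$, the remaining registers of $z$, and group element

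$$\gamma_{\sigma_0}(a_z)^{-1}\,u_z\,\gamma_{\xi_0}(b_z).$$

Then $Rx_z$ and $Lx_z$ are the two preimages, and $LRx_z=z$. Set $\psi_1(x_z)=\mu(z)$ for $z\in Z$, and $\psi_1=0$ elsewhere.

*b) Proof that $\psi_1$ explains the probes.* Fix $J$. Since $L\pi\alpha_J=\mu$, all but $2\eta\rho$ points $z\in Z$ have a unique preimage $y\in\operatorname{supp}\alpha_J$. For such $z$, necessarily $\pi y=Rx_z$.

On $\pi^{-1}(z)$, the table $L\alpha_J$ is supported on the single point $Ly$. The equal table $R_J\beta_{\sigma_0}$ is supported there on the single point $R_JLx_z$. Thus $y$ carries the probe of $b_z$, and so $y=R_Jx_z$.

The tables $\alpha_J$ and $R_J\psi_1$ therefore share at least $(1-8\eta)\rho$ nonzero entries. Each has at most $\rho$, so

$$|\alpha_J-R_J\psi_1|\le16\eta\rho.$$

Applying $L_\sigma$ and using (3) gives, for all $\sigma$ and $J$,

$$|R_J\beta_\sigma-R_JL_\sigma\psi_1|\le16\eta\rho.\tag{5}$$

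*c) Proof that $\psi_1$ explains $\beta_\sigma$ on average.* For $z\in Z$, put $z^\sigma=L_\sigma Rx_z$. Let $e_\sigma$ be $\eta\rho$ plus the number of $z$ that share $z^\sigma$ with another member of $Z$. The points $Rx_z$ are distinct, so $\mathbb E_\sigma e_\sigma\le2\eta\rho$.

Fix $\sigma$. By (5) with $J=\emptyset$, there are $\rho-O(e_\sigma)$ points $z$ for which $z^\sigma$ is unshared and $(R\beta_\sigma)(z^\sigma)=\mu(z)$. By $(*)$, for all but $O(e_\sigma)$ of them, $z^\sigma$ has a unique $R$-preimage $y_z\in\operatorname{supp}\beta_\sigma$. Call these $z$ *good*, and let $b'_z$ be the $b$-block of $y_z$.

For good $z$, each of the two tables in (5) has exactly one support point in $\pi^{-1}(z^\sigma)$. These points carry the probes of $b'_z$ and $b_z$, respectively. So, for each $J$, the probes differ for at most $16\eta\rho$ good $z$.

Two distinct blocks have different probes for at least half of the sets $J$. Averaging over $J$ shows that $b'_z=b_z$ for all but $32\eta\rho$ good $z$.

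A state is determined by its $b$-block and its image under $R$. Hence $y_z=L_\sigma x_z$ for these $z$, and both $\beta_\sigma$ and $L_\sigma\psi_1$ take the value $\mu(z)$ there. It follows that

$$|\beta_\sigma-L_\sigma\psi_1|=O(e_\sigma).$$

*d) Proof that $\psi_1$ explains every table.* By (3),

$$L_\sigma(\alpha_{\xi,J}-R_{\xi,J}\psi_1)=R_{\xi,J}(\beta_\sigma-L_\sigma\psi_1).$$

The differences in parentheses have support at most $2\rho\le K$, so (2) applies to them. Averaging over $\sigma$ and using step c) bounds the first difference in (4) by $O(\eta\rho)$, for every $\xi$ and $J$. Now fix $\sigma$ and average the same identity over $\xi$. This bounds the second difference by $O(\eta\rho)$. ∎

### C. Proof that Networks Can Be Shrunk

**Lemma 11 (Removing a Register).** *Let $t\ge3q$, and suppose a $2K$-condenser of size $h$ with $D$ seeds is given. A network of shape $(t,h)$ and size $s$ can be transformed into one of shape $(t-1,h)$ and size $O(D^2s)$. Pointed networks remain pointed, and $K$-dense networks become $K/2$-dense.*

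*Proof.* Split the registers into blocks $a$ and $b$, of $q$ registers each, and a remainder $c$. Replace each constraint by a chain of $O(q)$ constraints that swap its operands into $c$, apply the gate, and swap them back. This preserves pointedness and $K$-density.

Every gate is now of at least one of two types:

- It avoids $a$ and is right or pure. It then commutes with every $L_\sigma$.
- It avoids $b$ and is left or pure. It then commutes with every $R_\xi$.

Replace each table by a family $\alpha_{\xi,J},\beta_\sigma$ subject to (3), using auxiliary tables for the second identity. Replace a constraint $\varphi'=F\varphi$ of the first type by $\beta'_\sigma=F\beta_\sigma$ for all $\sigma$. For the second type, use $\alpha'_{\xi,\emptyset}=F\alpha_{\xi,\emptyset}$ for all $\xi$. Designate one $\beta$-table of the old designated table.

We take the last register of $b$ to be zero in the $\alpha$-tables, and the last register of $a$ to be zero in the $\beta$-tables. These two registers can then share one slot, which is zero on both sides of the second identity in (3). The new network thus has $t-1$ registers.

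A pointed solution gives a new one through $\alpha_{\xi,J}=R_{\xi,J}\varphi$ and $\beta_\sigma=L_\sigma\varphi$.

Conversely, suppose the new network has a solution with all supports at most $K/2$. Lemma 10 gives, for each old table, a table $\psi$ with $|\psi|\le K$. For a constraint of the first type, $L_\sigma(\psi'-F\psi)=0$ for all $\sigma$. Since $|\psi'-F\psi|\le2K$, (2) gives $\psi'=F\psi$. The second type is symmetric, and sums are preserved. So the old network is not $K$-dense. ∎

**Lemma 12 (Halving the Registers).** *Suppose a $2K$-condenser of size $h$ with $D\ge2$ seeds is given. A network of shape $(3q,2h)$ and size $s$ can be transformed into one of shape $(3q,h)$ and size $D^{O(1)}s$. Pointed networks remain pointed, and $K$-dense networks become $K/2^{3q+C}$-dense.*

*Proof.* Split each register in two and append $C$ scratch registers. For each old table $\varphi$ and each scratch register, impose $\varphi=E\varphi$, where $E$ erases that register. This confines $\varphi$ to states with zero scratch.

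Replace each gate by its decomposition, with new intermediate tables. The result has shape $(6q+C,h)$ and size $O(s)$, and it inherits pointedness and $K$-density. Now apply Lemma 11 a total of $3q+C$ times. ∎

### D. Construction of the Condensers

The first condenser handles sets as large as the group. The second has a constant number of seeds.

**Lemma 13 (Explicit Condenser).** *There are absolute constants $q$ and $h_0$ such that, for $\Gamma=\mathrm{SL}_2(\mathbb F_P)$ and every size $h=h_02^j$, a $|\Gamma|$-condenser with $h^{O(1)}$ seeds can be constructed in time $(h\log P)^{O(1)}$.*

*Proof.* Put $B=\lceil4/\eta\rceil$ and $q=4d_0B$, and let $h_0$ be a large multiple of $d_0$. Read $v\in(\mathbb F_2^h)^q$ as a sequence of $4hB$ generators. For $i\in[B]$, let $\gamma_i(v)$ be the product of the first $4hi$ of them, with later generators on the left.

Apply Lemma 8 with $n=qh$, $\kappa=(q-3)h$, $\alpha=1/(2q)$, and $\eta'=\eta/4$. For large $h_0$, the outputs fit in $q-2$ registers. A seed is a pair consisting of an index $i$ and one of these linear maps.

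Let $|S|\le|\Gamma|$ and $\Delta=2^{qh}$. Call a point $(u,v)\in S$ *$i$-heavy* if more than $\Delta2^{-3h}$ points of $S$ share its value of $\gamma_i(v)u$. The $i$-heavy points take at most $X=|S|2^{3h}/\Delta$ such values.

For $i<i'$, form a bipartite multigraph on two copies of $\Gamma$. It has one edge from $\gamma_i(v)u$ to $\gamma_{i'}(v)u$ for every pair $(u,v)$. The graph is $\Delta$-regular and represents a walk of at least $4h$ steps, so its normalized second singular value is at most $2^{-4h}$. By the expander mixing lemma, the number of points that are both $i$-heavy and $i'$-heavy is at most

$$\frac{\Delta X^2}{|\Gamma|}+2^{-4h}\Delta X\le\big(2^{(6-q)h}+2^{-h}\big)|S|\le2^{1-h}|S|.$$

The average fraction of $i$-heavy points is thus at most $1/B+B^22^{-h}\le\eta/2$.

The remaining points lie in fibers of size at most $2^\kappa$. Points in one fiber have distinct $v$. By Lemma 8, on average at most a $2\eta'=\eta/2$ fraction of them collide under the linear map. This proves property 2.

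Multiplying by the generators stored in one register is simple, since it splits into two such gates of half the size. The same holds for their inverses on the right. Each gate in property 1 consists of at most $2q$ half-size multiplications followed by a linear gate. It therefore needs $O(q^2)$ simple gates of half the size. ∎

**Lemma 14 (Random Condenser).** *Let $\Gamma$ be trivial, and let the base size $w$ exceed a large constant. In randomized time $2^{O(w+j)}$, one can construct $2^{w/2}$-condensers of all sizes $w,2w,\dots,2^jw$, each with $O(1)$ seeds. The failure probability is at most $2^{2-w}$.*

*Proof.* Put $K=\lfloor2^{w/2}\rfloor$ and $D=\lceil8(q+1)/\eta\rceil$. We inductively construct a distribution $\mathcal F_h$ on functions $(\mathbb F_2^h)^q\to\mathbb F_2^h$ whose values at any $K$ inputs are independent and uniform. Each function, padded with zero outputs, will be a simple gate. For $h=w$, take a uniformly random function.

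*a) From independence to a condenser.* Sample $f_1,\dots,f_D$ independently from $\mathcal F_h$, and pad them with zeros. Fix a set of $s\le K$ inputs and reveal its $sD$ values in order. Each value repeats an earlier one for the same seed with conditional probability at most $K2^{-h}\le2^{-h/2}$.

A violation of property 2 requires at least $\eta sD/2$ repeats. For $h\ge8/\eta$, the probability that some set violates it is therefore at most

$$\sum_{s\ge1}2^{qhs}\,2^{sD}\,2^{-h\eta sD/4}\le\sum_{s\ge1}2^{-hs}\le2^{1-h}.$$

*b) From a condenser to independence.* Fix successful functions $f_\sigma$. Write an input of size $2h$ as $(v,v')$, each part having $q$ registers of $h$ bits. Define $\mathcal F_{2h}$ by

$$(v,v')\longmapsto\sum_{\sigma=1}^DG_\sigma\big(f_\sigma(v),f_\sigma(v')\big).$$

Each $G_\sigma$ is a pair of fresh samples from $\mathcal F_h$, with unused inputs set to zero.

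Take a nonempty set $S$ of at most $K$ inputs. By property 2, some first part $v$ is separated from all other first parts by at least a $1-\eta$ fraction of the seeds. Among the second parts paired with $v$, some $v'$ has the same property. Since $\eta<1/2$, one seed $\sigma$ works for both. The argument of $G_\sigma$ at $(v,v')$ is then used by no other point of $S$.

All values of the functions $G_\sigma$ at the distinct arguments arising from $S$ are independent and uniform. Hence the output at $(v,v')$ is uniform and independent of the other outputs. Removing this point and repeating proves $K$-wise independence.

The new function and any probe can be computed with $O(qD)$ simple gates of size $h$ and $O(q)$ scratch registers. Property 1 therefore holds for large $C$. Summing the failure probabilities over $h$ completes the proof. ∎

### E. Linear Systems with a Sparsity Gap

An *$(s,K)$-gap system* for a decision problem is a linear system $Az=e$ with the following properties:

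- $A$ has entries in $\{0,\pm1\}$ and at most $3s$ nonzeros per column, and $e$ is a standard basis vector.
- On a yes-instance, there is a 0/1 solution with at most $s$ ones.
- On a no-instance, every real solution has more than $K$ nonzero entries.

**Lemma 15 (Gap Systems).** *Let $w$ exceed a large constant. Gap systems with the following parameters can be constructed in time $2^{O(w)}s^{O(1)}$.*

| | Input | $s$ | $K$ | Number of unknowns |
|---|---|---|---|---|
| (a) | 3SAT formula of length $N$ | $2^{O(\log^2N)}$ | $2^w/N^{O(1)}$ | between $2^w$ and $O(s2^w)$ |
| (b) | 3SAT formula of length $N$ | $N^{O(1)}$ | $2^{w/2}/N^{O(1)}$ | at most $s2^{3qw}$ |
| (c) | $k$-Clique on at most $2^w$ vertices | $2^{O(k)}$ | $2^{w/2-O(k)}$ | at most $s2^{3qw}$ |

*Construction (a) is deterministic. Constructions (b) and (c) fail with probability at most $2^{2-w}$.*

*Proof.* A network of size at most $s$ is a linear system in its table entries. Each entry occurs in at most two rows per constraint, and possibly in the normalization row. It thus suffices to build a network that is pointed on yes-instances and $K$-dense on no-instances.

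*Parts (a) and (b).* Start with one table $\varphi$ of shape $(3q,h)$, where $h$ is the least allowed size with $h\ge N$. The first register stores an assignment. For each clause, let $F$ flip one fixed variable of the clause when the clause is false, and do nothing otherwise. Impose $\varphi=F\varphi$.

This constraint holds exactly when $\varphi$ vanishes on the states that falsify the clause. Hence the network is pointed if the formula is satisfiable. Otherwise it has no solution, so it is $K$-dense for every $K$.

Apply Lemma 12 $O(\log N)$ times to reach the base size. Only gate descriptions are stored along the way, and each expands into $N^{O(1)}$ base gates. Table entries are written out only at the end.

For (a), use Bertrand's postulate to choose $P$ with $2^w\le|\mathrm{SL}_2(\mathbb F_P)|\le2^{w+O(1)}$. Use Lemma 13, starting from $K=|\Gamma|/2$. Each step multiplies the size by $N^{O(1)}$, and each final table has $O(|\Gamma|)$ entries.

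For (b), use Lemma 14, starting from $K=2^{w/2-1}$. Each step multiplies the size by a constant. In both cases, each step divides $K$ by a constant.

*Part (c).* We may assume $k\ge2$ and that the graph has an edge. Start with one table of shape $(\max\{k,3q\},w)$, whose first $k$ registers store vertices. For each pair of these registers, impose $\varphi=F\varphi$, where $F$ fixes edges and sends every other pair of values to one fixed edge. Then apply Lemma 11 at most $k$ times, with the condenser of Lemma 14. ∎

### F. Proof that an Approximation Detects an Outlier Gap

Say that a reduction has *outlier gap* $(o_1,o_2)$ if:

- on a yes-instance, some $x\in\mathcal X$ fits all but at most $o_1$ measurements exactly;
- on a no-instance, every $x\in\mathcal X$ has more than $o_2$ nonzero residuals.

**Lemma 16 (From Approximation to Decision).** *If $\lambda o_1\le o_2$, then a $(\lambda,p)$-approximation for G-MC or G-TLS distinguishes the two cases with polynomial overhead. This holds even if it requires the side information in Theorem 2.*

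*Proof.* Call a set of measurements *consistent* if some $x\in\mathcal X$ fits them all exactly. For any set, the minimum over $\mathcal X$ of the largest absolute error in a scalar row is the value of a linear program. It is therefore either zero or at least $2^{-\mathrm{poly}(\text{input length})}$, uniformly over all sets.

Scale all data by an integer with polynomially many bits, so that every inconsistent set has squared residual norm above $m+1+p(m)$ at every $x\in\mathcal X$. Set $\tau=\epsilon=1$.

Every feasible inlier set of G-MC is now consistent. So is every optimal inlier set of G-TLS, because discarding everything costs $m$. In both problems, $|\mathcal O^\star|$ is therefore the least number of deletions that leaves a consistent set, and some optimum has zero inlier residual.

A successful approximation returns squared residual at most $1+p(m)$, so its inliers are consistent. On a yes-instance, it also returns $|\mathcal O|\le\lambda o_1\le o_2$. On a no-instance, no set has both properties.

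Run the algorithm, within its time bound, for every possible value of $|\mathcal O^\star|$. Accept if some output has $|\mathcal O|\le o_2$ and consistent inliers, which linear programming can check. Repetition reduces the error probability. ∎

### G. Proof that G-MC and G-TLS are Inapproximable

Let $Az=e$ be an $(s,K)$-gap system with $n_0$ unknowns. If it has no real solution, answer no. Otherwise, use Gaussian elimination to write its solutions as $z=y-Mx$, with $x\in\mathbb R^n$.

*a) Scalar instances: rows (iii) and (iv).* Use Lemma 15(a), and take $r_i(x)=|z_i|$. Then $m=n_0\ge2^w$, and the outlier gap is $(s,K)$, where

$$K/s\ge m/2^{O(\log^2N)}.\tag{6}$$

For row (iii), fix $\zeta>0$ and put $w=\lceil N^\zeta\rceil$. The input length is $m^{O(1)}=2^{O(w)}$. Since $\log N\le\zeta^{-1}\log\log m$, the ratio (6) exceeds $\lambda(m)$ for large $N$. By Lemma 16, 3SAT can be decided in time $2^{O(N^{c\zeta})}$, where $c$ depends only on the approximation algorithm. As $\zeta$ is arbitrary, $\mathsf{NP}\subseteq\mathsf{BPSUBEXP}$.

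For row (iv), put $w=\lceil(\log N)^{3/\delta}\rceil$. Then $(\log m)^\delta\ge\log^3N$, so (6) again exceeds $\lambda(m)$ for large $N$. The total time is quasi-polynomial in $N$.

*b) Hashing the unknowns into buckets.* For rows (i) and (ii), put $m_1=\lfloor K\rfloor$ and $d=\lceil\log n_0\rceil+2$. Assign each unknown to $d$ independent, uniformly random buckets in $[m_1]$. We claim the following holds with high probability:

> $(**)$ For every set of at most $m_1/2$ buckets, fewer than $m_1$ unknowns have all their buckets in that set.

Indeed, a union bound gives failure probability at most $2^{m_1}n_0^{m_1}2^{-dm_1}\le2^{-m_1}$.

*c) Vector instances.* Take $m=m_1$. Let $r_i(x)$ be the Euclidean norm of the coordinates of $z=y-Mx$ assigned to bucket $i$.

A solution with at most $s$ nonzeros violates at most $sd$ measurements. If at most $m_1/2$ measurements are violated, then $(**)$ shows that $z$ has fewer than $K$ nonzeros. The outlier gap is thus $(sd,m_1/2)$.

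*d) Non-negative instances.* Now let $z\ge0$ itself be the unknown. Take the following scalar linear measurements:

$$\sum_{j\text{ in bucket }i}z_j=0\quad(1\le i\le m_1),\qquad\quad\sum_l i^{\,l}(Az-e)_l=0\quad(1\le i\le4sm_1).$$

On a yes-instance, the 0/1 solution violates at most $sd$ of them.

Suppose some $z\ge0$ violates at most $m_1/2$ of them. Every coordinate in a satisfied bucket vanishes, so $(**)$ shows that $z$ has fewer than $m_1$ nonzeros. The polynomial $\sum_l(Az-e)_lT^l$ then has at most $3sm_1$ terms and at least $3sm_1$ positive roots. By Descartes' rule of signs, it is zero.

Hence $z$ solves $Az=e$ with fewer than $K$ nonzeros, which is impossible on a no-instance. The outlier gap is again $(sd,m_1/2)$.

*e) Parameters for rows (i) and (ii).* In both constructions, $m_1\le m\le5sm_1$. The choices below ensure $K\ge2^{w/3}$ and $s\le2^w$. Then $\log m=\Theta(w)$, the input length is $m^{O(1)}$, and

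$$\frac{o_2}{o_1}\ge\frac{m}{10s^2d}=\Omega\!\left(\frac{m}{s^2\log m}\right).\tag{7}$$

For row (i), use Lemma 15(b) with $w=\lceil N^\zeta\rceil$, where $\zeta\in(0,1)$. The ratio (7) is at least $m/(\log m)^{O(1/\zeta)}$, which exceeds $\lambda(m)$ for large $N$. As in step a), Lemma 16 gives $\mathsf{NP}\subseteq\mathsf{BPSUBEXP}$.

For row (ii), take a graph with vertex set $V$, and use Lemma 15(c) with $w=\lceil\log|V|\rceil+w_k$. The ratio (7) is at least $m/(2^{c'k}\log m)$, for an absolute constant $c'$. Choose $w_k$, computably from $k$, large enough that $K\ge2^{w/3}$, $s\le2^w$, and $g(m)\ge2^{c'k}$, and that the assumed bound on $\lambda(m)$ applies. Lemma 16 then decides $k$-Clique with bounded error in time $2^{O(w_k)}|V|^{O(1)}$. ∎
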